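# Hidden Convexity of Wasserstein GANs: An Elementary Proof with a Fixed First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahiner et al. (2022) reduce the training of a Wasserstein GAN with a two-layer ReLU generator and a two-layer discriminator to two convex programs or to a convex-concave game, depending on the discriminator's activation. Their argument uses semi-infinite duality and constrained nuclear norms. We prove their theorem by elementary linear algebra. The outputs of a sufficiently wide generator form a vector space, and second differences of the ReLU give one explicit first layer that reaches all of them. Once this layer is fixed, each case takes a few lines. The proof also removes the fixed-rank assumption from the polynomial running time and lowers the required width from $n_fd_r+1$ to $n_f$, where $n_f$ is the number of noise samples and $d_r$ is the data dimension.

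## 1 Introduction

A generative adversarial network trains a generator $G$ against a discriminator $D$ through a problem of the form $\min_G\max_D f(G,D)$ (Goodfellow et al., 2014). In a Wasserstein GAN (WGAN), $f$ compares the scores that $D$ gives to real and generated samples (Arjovsky et al., 2017). When the players are neural networks, $f$ is in general neither convex in the generator's weights nor concave in the discriminator's.

The main theorem of Sahiner et al. (2022, Theorem 2.1) states that convexity can be recovered for two-layer networks when the generator is penalized by the squared norm of its output. Their proof passes through an auxiliary problem, which finds the generator weights of least norm with a prescribed output. This problem accounts for most of the machinery.

The WGAN objective, however, depends on the weights only through the output. It is therefore enough to describe the possible outputs and to realize each of them in some way. This is a question about the span of finitely many vectors, and we answer it directly. Table 1 compares the two arguments.

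**Table 1:** Ingredients and conclusions of the two proofs.

| | Sahiner et al. (2022) | This paper |
|---|---|---|
| Generator | semi-infinite duality, Sion's theorem, constrained nuclear norms | an explicit spanning set |
| Computing the weights | enumeration of activation patterns, Frank–Wolfe, cone-constrained PCA | Gaussian elimination |
| ReLU discriminator | two Lagrangians, a change of variables | homogeneity |
| Sufficient width | $n_fd_r+1$ | $n_f$ |
| Polynomial time (linear or quadratic discriminator) | noise of fixed rank | noise of any rank |

**Contributions.**

- We give a proof of the whole theorem without duality. Beyond basic linear algebra, it uses only Weyl's eigenvalue inequality.
- For linear and quadratic discriminators, we obtain optimal ReLU generators in closed form, with $n_f$ neurons and for noise of any rank.
- The original argument treats every matrix as a possible generator output, which can fail for parallel noise samples (Section 5.1). Our proof covers these inputs as well.

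### 1.1 Related Work

The formulation, the elimination of the discriminator in Section 3, the eigenvalue thresholding formula and the form of the game are due to Sahiner et al. (2022). We reprove everything that we use. Their treatment of the generator rests on the convex reformulations of Pilanci & Ergen (2020) and Sahiner et al. (2021). For scalar outputs, Mishkin et al. (2022) derive such a reformulation without duality and show that unregularized ReLU training is equivalent to fitting a linear model. Their exact model is still indexed by activation patterns, whose number can be exponential in the rank.

Fixing the first layer to obtain a linear model is an old idea (Huang et al., 2006). Zhang et al. (2017) and Boob et al. (2018) construct wide ReLU networks that interpolate given data, using biases. The generator considered here has no biases, and such networks can fail to interpolate at every width (Benson et al., 2020).

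Our construction adapts a familiar argument for linear independence, which examines a point where only one ridge function has a kink (Du et al., 2019, Theorem 3.1; He et al., 2020, Theorem 2.1). The three-ReLU formula for a hat function and the grouping of coincident kinks also appear in He et al. (2020). We combine these devices to compute the exact set of outputs for arbitrary noise, which then replaces the duality argument.

### 1.2 Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for a vector of ones. The functions $t_+=\max\{t,0\}$ and $|t|$ act entrywise on vectors and matrices.

The real data are $X\in\mathbb R^{n_r\times d_r}$. The noise is $Z\in\mathbb R^{n_f\times d_f}$, with rows $z_i^\top$. A generator with $m_g$ neurons has output

$$G=(ZW_1)_+W_2,\qquad W_1\in\mathbb R^{d_f\times m_g},\quad W_2\in\mathbb R^{m_g\times d_r}.$$

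For a discriminator activation $\sigma$, put

$$\Delta_G(u)=\mathbf 1^\top\sigma(Xu)-\mathbf 1^\top\sigma(Gu).$$

Running times count arithmetic operations, comparisons and square roots of real numbers. We treat a symmetric eigendecomposition as a polynomial-time operation, as Sahiner et al. (2022) treat the SVD. An infeasible minimization problem has value $+\infty$.

**Weyl's inequality** (Bhatia, 1997, Corollary III.2.6). If $M,N$ are real symmetric matrices of the same order, with eigenvalues listed in decreasing order, then $|\lambda_i(M)-\lambda_i(N)|\le\|M-N\|_2$ for every $i$.

## 2 Overview of Main Results

Fix a discriminator width $m_d\ge1$ and a penalty $\beta>0$. The WGAN problem with generator regularizer $\|G\|_F^2$ is

$$p^*=\inf_{W_1,W_2}L\big((ZW_1)_+W_2\big),\qquad L(G)=\|G\|_F^2+\sup_{v_j\in\mathbb R,\ \|u_j\|_2\le1}\ \sum_{j=1}^{m_d}\big(\Delta_G(u_j)v_j-\beta|v_j|\big).\tag{1}$$

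**Theorem 2.1.** *Let $X$ and $Z$ be arbitrary and let $m_g\ge n_f$.*

*(a) For $\sigma(t)=t$ or $\sigma(t)=t^2$, problem (1) is equivalent to two successive convex programs. They can be constructed and solved in time polynomial in all dimensions.*

*(b) For $\sigma(t)=t_+$, problem (1) is equivalent to a convex-concave game with coupled constraints.*

Equivalence means that the first program, or the game, has value $p^*$, and that when $p^*<\infty$, optimal solutions of either formulation yield optimal solutions of the other. Since $n_fd_r+1\ge n_f$, the statement contains Theorem 2.1 of Sahiner et al. (2022).

We now give the programs. Lemma 4.1 constructs a first layer $U$ with $s\le n_f$ neurons such that $A=(ZU)_+$ has independent columns and the generator outputs are exactly the matrices $AW$. Let $Q=[q_1,\dots,q_s]$ be obtained from $A$ by Gram–Schmidt. If $s=0$, the only output is $0$, and empty sums and matrix products are read as zero.

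For a linear discriminator, let $\mu=X^\top\mathbf 1$. The first program is

$$G^*=\arg\min_G\ \|G\|_F^2\quad\text{s.t.}\quad G=QQ^\top G,\quad\|\mu-G^\top\mathbf 1\|_2\le\beta.\tag{2}$$

For a quadratic discriminator, write $X^\top X=\sum_{i=1}^{d_r}\lambda_ib_ib_i^\top$, with orthonormal $b_i$ and $\lambda_1\ge\dots\ge\lambda_{d_r}\ge0$. The first program is the linear program

$$c^*=\arg\min_{c\ge0}\ \sum_{i=1}^{d_r}c_i\quad\text{s.t.}\quad|c_i-\lambda_i|\le\beta\ \text{ for all }i,\qquad c_i=0\ \text{ for }i>s,\tag{3}$$

and we set $G^*=G(c^*)$, where $G(c)=\sum_{i\le\min(s,d_r)}\sqrt{c_i}\,q_ib_i^\top$.

In both cases the second program is least squares:

$$W^*=\arg\min_W\ \|AW-G^*\|_F^2.\tag{4}$$

The optimal weights are $(W_1,W_2)=(U,W^*)$, padded with zero neurons.

For a ReLU discriminator, let $\alpha=(H,K,\tau)$ range over the triples in which $H$ and $K$ are diagonal $0/1$ matrices of orders $n_r$ and $n_f$, and $\tau=\pm1$. With one vector $r_\alpha\in\mathbb R^{d_r}$ for each triple, the game is

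$$\begin{aligned}\inf_W\ \sup_{(r_\alpha)}\quad&\|AW\|_F^2+\sum_{\alpha=(H,K,\tau)}\Big(\tau\big(\mathbf 1^\top HX-\mathbf 1^\top KAW\big)r_\alpha-\beta\|r_\alpha\|_2\Big)\\ \text{s.t.}\quad&(2H-I)Xr_\alpha\ge0,\qquad(2K-I)AWr_\alpha\ge0\qquad\text{for all }\alpha.\end{aligned}\tag{5}$$

The constraints restrict the maximizing player, and they are coupled because they involve $W$. As in the original theorem, part (b) asserts neither polynomial size nor the existence of a saddle point.

The next two sections state the two lemmas behind the theorem. All proofs are in the Appendix.

## 3 Two-Layer Discriminators as Constraints

Call $G$ *admissible* if $|\Delta_G(u)|\le\beta$ whenever $\|u\|_2\le1$.

**Lemma 3.1.** *We have $L(G)=\|G\|_F^2$ if $G$ is admissible, and $L(G)=+\infty$ otherwise. Admissibility is equivalent to*

$$\|\mu-G^\top\mathbf 1\|_2\le\beta\quad\text{for }\sigma(t)=t,\qquad\qquad\|X^\top X-G^\top G\|_2\le\beta\quad\text{for }\sigma(t)=t^2.$$

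These are the mean-matching and covariance-matching conditions of Sahiner et al. (2022). Thus (1) asks for an admissible generator output of least Frobenius norm.

## 4 Generator Parameterization with a Fixed First Layer

We call $(Zu)_+$ the *feature* of the neuron $u$, and define

$$S=\operatorname{span}\{(Zu)_+:u\in\mathbb R^{d_f}\}\subseteq\mathbb R^{n_f},\qquad s=\dim S\le n_f.$$

**Lemma 4.1.** *In time polynomial in $n_f$ and $d_f$, one can compute $U\in\mathbb R^{d_f\times s}$ such that the columns of $A=(ZU)_+$ form a basis of $S$. For every $m_g\ge s$, the generator outputs are exactly the matrices $AW$ with $W\in\mathbb R^{s\times d_r}$.*

Such a $U$ exists because every spanning set contains a basis. This observation is all that the equivalences in Theorem 2.1 need from the construction. For the running time, we exhibit at most $2d_f+3n_f$ neurons whose features already span $S$.

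## 5 Numerical Examples

### 5.1 Parallel Noise Samples Restrict the Output

Take $Z=(1,2)^\top$, $X=(1,1)^\top$, $\beta=1$ and a linear discriminator. At every width, the outputs are multiples of $(1,2)^\top$. Program (2) gives $G^*=(1/3,2/3)^\top$ and $p^*=5/9$.

The first program in the original proof minimizes over all $G$. Here it returns $(1/2,1/2)^\top$, which no generator produces. The restriction to $S$ is therefore needed to prove the theorem for all $Z$.

### 5.2 The Width Bound Is Sharp

Take $Z=I_n$, $X=\sqrt2\,I_n$, $\beta=1$ and a quadratic discriminator. Then $s=n_f=n$, and (3) has value $n$. If $m_g<n$, every output $G$ annihilates some unit vector $u$. Then $\Delta_G(u)=2>\beta$, so $p^*=+\infty$. Hence the equivalence with (3) can fail with $n_f-1$ neurons.

## 6 Conclusions

When only its output is regularized, a two-layer ReLU generator with at least $n_f$ neurons is a linear generator on explicitly computable features. The convex programs and the convex-concave game follow directly from this fact. Our second program returns globally optimal WGAN weights, but does not select those of least norm among all weights with the same output. That selection plays no part in (1) or in the theorem. If it is wanted, the recovery program of Sahiner et al. (2022) can be applied to our $G^*$ under their width assumption.

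# Appendix

## A Proof of Theorem 2.1

By Lemmas 3.1 and 4.1, proved below, problem (1) minimizes $\|G\|_F^2$ over the admissible matrices $G$ whose columns lie in $S$.

**Linear discriminator.** This is exactly the convex program (2). If $\|\mu\|_2\le\beta$, its solution is $G^*=0$. Otherwise, put $q=QQ^\top\mathbf 1$. Every feasible $G$ satisfies $G^\top\mathbf 1=G^\top q$, so

$$\|q\|_2\,\|G\|_F\ge\|G^\top\mathbf 1\|_2\ge\|\mu\|_2-\beta>0.$$

If $q=0$, the program is infeasible. If $q\ne0$, then $q^\top\mathbf 1=\|q\|_2^2$ shows that

$$G^*=\Big(1-\frac{\beta}{\|\mu\|_2}\Big)\frac{q\mu^\top}{\|q\|_2^2}$$

is feasible, and it attains the bound.

**Quadratic discriminator.** Let $G$ be an admissible output, and let $c_1\ge\dots\ge c_{d_r}\ge0$ be the eigenvalues of $G^\top G$. Weyl's inequality gives $|c_i-\lambda_i|\le\beta$, and $\operatorname{rank}G\le s$ gives $c_i=0$ for $i>s$. Thus $c$ is feasible for (3), with objective $\sum_ic_i=\|G\|_F^2$.

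Conversely, if $c$ is feasible for (3), then $G(c)$ has columns in $S$ and $G(c)^\top G(c)=\sum_ic_ib_ib_i^\top$. So $G(c)$ is an admissible output with squared norm $\sum_ic_i$. Hence (3) has value $p^*$, and optimal solutions pass in both directions.

Program (3) separates over coordinates. It is feasible exactly when $\lambda_i\le\beta$ for all $i>s$, and its solution is then $c_i^*=(\lambda_i-\beta)_+$.

**Weights and running time.** In either case, $G^*$ has columns in $S$. The solution $W^*=(A^\top A)^{-1}A^\top G^*$ of (4) therefore satisfies $(ZU)_+W^*=G^*$ and gives an optimal generator. The computation consists of Lemma 4.1, Gram–Schmidt, at most one eigendecomposition, and the formulas above. This proves (a).

**ReLU discriminator.** The objective of (5) is convex in $W$ and concave in $(r_\alpha)$. Its constraints are linear in each player's variables when the other's are fixed. It remains to show that, for each $G=AW$, the inner supremum equals $L(G)$.

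The constraints on $r_\alpha$ say precisely that $HXr_\alpha=(Xr_\alpha)_+$ and $KGr_\alpha=(Gr_\alpha)_+$. The summand indexed by $\alpha$ therefore equals

$$\tau\Delta_G(r_\alpha)-\beta\|r_\alpha\|_2,$$

which is positively homogeneous in $r_\alpha$.

If $G$ is admissible, every summand is at most zero, with equality at $r_\alpha=0$. The supremum is then $\|G\|_F^2$.

Otherwise, $\tau\Delta_G(u)>\beta\ge\beta\|u\|_2$ for some sign $\tau$ and some $u$ in the unit ball. Let $H$ and $K$ indicate the nonnegative entries of $Xu$ and $Gu$. Set $r_{(H,K,\tau)}=tu$ and all other vectors to zero. This choice is feasible for every $t>0$, and its objective tends to $+\infty$ with $t$.

By Lemma 3.1, the supremum is $L(G)$ in both cases. This proves (b). ∎

*Remark.* The last argument uses only activation patterns that occur for $X$ and $G$. Discarding the other patterns, as Sahiner et al. (2022) do, leaves the inner value unchanged. We keep them so that the index set of the game does not depend on $W$.

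## B Proof of Lemma 3.1

If $G$ is admissible, each term $\Delta_G(u_j)v_j-\beta|v_j|$ is at most zero, with equality at $v_j=0$. Otherwise, choose $u_1$ in the unit ball with $|\Delta_G(u_1)|>\beta$. Take $v_1=t\operatorname{sign}\Delta_G(u_1)$, set the other $v_j$ to zero, and let $t\to\infty$.

For linear and quadratic activations, respectively,

$$\Delta_G(u)=(\mu-G^\top\mathbf 1)^\top u,\qquad\Delta_G(u)=u^\top(X^\top X-G^\top G)u.$$

Maximizing their absolute values over the unit ball gives the two stated norms. ∎

## C Proof of Lemma 4.1

For each nonzero row $z_i$, define $a_i\in\mathbb R^{n_f}$ by

$$(a_i)_j=\begin{cases}|z_j^\top z_i|&\text{if }z_j\in\mathbb Rz_i,\\0&\text{otherwise.}\end{cases}$$

Let $R$ contain the index of one nonzero row from each line spanned by a row of $Z$. Comparing entries gives, for every $u$,

$$2(Zu)_+=Zu+|Zu|=Zu+\sum_{i\in R}\frac{|z_i^\top u|}{\|z_i\|_2^2}\,a_i.$$

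Thus every feature is a linear combination of the columns of $Z$ and the vectors $a_i$. We now express each of these through at most three explicit features.

For the columns, $Ze_k=(Ze_k)_+-(-Ze_k)_+$, where $e_k$ is a coordinate vector. For $a_i$, choose $p_i$ with

$$z_i^\top p_i=0,\qquad|z_j^\top p_i|\ge|z_j^\top z_i|\quad\text{whenever }z_j\notin\mathbb Rz_i.\tag{6}$$

Applying the identity $(x+h)_++(x-h)_+-2x_+=(|h|-|x|)_+$ in each coordinate gives

$$a_i=\big(Z(p_i+z_i)\big)_++\big(Z(p_i-z_i)\big)_+-2(Zp_i)_+.$$

To compute $p_i$, we use the standard moment-curve choice of a generic vector. Let $P_i$ be the orthogonal projection onto $z_i^\perp$, and put $p(t)=P_i(1,t,\dots,t^{d_f-1})^\top$. If $z_j\notin\mathbb Rz_i$, the polynomial $z_j^\top p(t)$ has coefficient vector $P_iz_j\ne0$, so it has fewer than $d_f$ roots. Trying $t=1,\dots,n_fd_f$ therefore finds a value at which none of these polynomials vanishes. Multiplying $p(t)$ by $\sum_{j:\,z_j\notin\mathbb Rz_i}|z_j^\top z_i|/|z_j^\top p(t)|$ gives (6).

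Consequently, $S$ is spanned by the features of the at most $2d_f+3n_f$ neurons

$$\pm e_k\quad(1\le k\le d_f),\qquad p_i,\ \ p_i+z_i,\ \ p_i-z_i\quad(i\in R).$$

Gaussian elimination selects a basis from these features, and the corresponding neurons form $U$. All steps take polynomial time.

Finally, every generator output has columns in $S$, so it equals $AW$ for some $W$. Conversely, $AW$ is the output of $(U,W)$ padded with $m_g-s$ zero neurons. ∎
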